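# Correlated Rounding of Laminar Matroids and Hierarchical Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correlated rounding maps many fractional points to feasible integral points at once. It preserves their marginals and increases expected $\ell_1$ distances by at most a factor called the *stretch*. For uniform matroids constant stretch is achievable, even if every point has its own rank. We ask what happens when the cardinality bound is replaced by a hierarchy of $m$ capacity constraints of depth $d$, and give two tight answers: (1) if the points share the capacities, the optimal worst-case stretch is $\Theta(\min\{d,\log 2m\})$; (2) if they share only the hierarchy, it is $\Theta(\sqrt m)$, and the lower bound holds already for a chain. As an application, we obtain an $O(\log k)$-approximation for metric multi-labeling with $k$ labels under an arbitrary hierarchy of capacities.

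**Keywords and phrases** dependent rounding, correlated sampling, laminar matroids, metric labeling

## 1 Introduction

Dependent rounding converts a point of a polytope into a random integral point with the same expectation [7, 16]. Chen, Di Castro, Karnin, Lewin-Eytan, Naor and Schwartz [8] introduced a simultaneous version of this task. Given points $\mathbf y^i\in\mathcal P_i\subseteq[0,1]^K$, $i=1,\dots,n$, over a set $K$ of $k$ labels, one seeks jointly distributed $\mathbf z^i\in\mathcal P_i\cap\{0,1\}^K$ with
$$\mathbb E[\mathbf z^i]=\mathbf y^i\qquad\text{and}\qquad \mathbb E\|\mathbf z^i-\mathbf z^j\|_1\le\alpha\|\mathbf y^i-\mathbf y^j\|_1\qquad\forall i,j .$$
We call this a *correlated rounding with stretch $\alpha$*. They achieved stretch $O(\log k)$ for uniform matroids, and the bound has since been reduced to a constant [1, 6]. These algorithms round the sum of the coordinates to its floor or its ceiling, so each point may have its own rank at no extra cost.

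In many classification tasks the labels form a taxonomy, *e.g.*, of web topics or of gene functions [4]. It is then natural to limit the number of labels within each category. A page might receive at most ten topics, at most four of them in sports, and at most two of those in tennis. Formally, let $\mathcal L$ be a *laminar* family of nonempty subsets of $K$, meaning that any two members are nested or disjoint. Assume $K\in\mathcal L$. Non-negative integer capacities $\mathbf b$ define a *laminar matroid*, whose polytope is
$$\mathcal P(\mathcal L,\mathbf b)=\{\mathbf y\in[0,1]^K:\ \mathbf y(S)\le b_S\ \ \forall S\in\mathcal L\},\qquad \mathbf y(S)\triangleq\sum_{\ell\in S}y_\ell .$$
We write $m=|\mathcal L|\le 2k-1$. The *depth* $d$ is the number of sets in a longest chain of $\mathcal L$.

We ask how much stretch a hierarchy forces, and whether individual capacities remain free. The algorithm of [8] suggests this question, since it works along a binary tree of labels and its stretch is bounded by a constant times the depth of that tree. If the tree refines $\mathcal L$, every $\mathbf y(S)$ is rounded to its floor or its ceiling, so all capacities are respected. However, the tree can then no longer be chosen balanced, and for a chain the guarantee is only $O(k)$.

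Our first result recovers a logarithmic bound for every hierarchy, and the second shows that the bound is optimal.

▶ **Theorem 1.** *Any points $\mathbf y^1,\dots,\mathbf y^n\in\mathcal P(\mathcal L,\mathbf b)$ have a correlated rounding with stretch $O(\min\{d,\log 2m\})$, in which also $\lfloor\mathbf y^i(K)\rfloor\le\mathbf z^i(K)\le\lceil\mathbf y^i(K)\rceil$ for every $i$. Stretch $O(\log k)$ is achievable with $O(k)$ expected arithmetic operations per point, after preprocessing $\mathcal L$ in polynomial time.*

▶ **Theorem 2.** *For every $d\ge1$ there are a laminar matroid of depth $d$ with $m=2^d-1$ and $k=2^{d+1}-1$, and finitely many points in its polytope, whose every correlated rounding has stretch at least $d/5$.*

Theorem 1 lets every point have its own bound on the total number of labels, so it contains the rounding theorem of [8]. If the inner capacities may vary as well, the optimal stretch is exponentially larger.

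▶ **Theorem 3.** *Any points $\mathbf y^i\in\mathcal P(\mathcal L,\mathbf b^i)$, $i=1,\dots,n$, have a correlated rounding with stretch $O(\sqrt m)$, in which $\lfloor\mathbf y^i(S)\rfloor\le\mathbf z^i(S)\le\lceil\mathbf y^i(S)\rceil$ for all $i$ and $S\in\mathcal L$. Stretch $O(\sqrt k)$ is achievable within the time bounds of Theorem 1.*

▶ **Theorem 4.** *Let $\mathcal L$ be the chain of prefixes of $K=\{1,\dots,m\}$, where $m\ge2$. There are finitely many capacity vectors $\mathbf b^i$ and points $\mathbf y^i\in\mathcal P(\mathcal L,\mathbf b^i)$ whose every correlated rounding has stretch at least $\lfloor\sqrt{m-2}/4\rfloor$.*

We apply these results to the *metric multi-labeling* (MML) problem of [8]. There, each node $v$ of a weighted graph receives between $1$ and $r_v$ labels. The goal is to minimize assignment costs plus the weighted $\ell_1$ distances between the label sets of adjacent nodes. In *hierarchical* MML, each label set must also be independent in a given laminar matroid.

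▶ **Corollary 5.** *Hierarchical MML admits an $O(\log k)$-approximation. If each node has its own lower and upper quotas on the sets of $\mathcal L$, it admits an $O(\sqrt k)$-approximation.*

We next describe our techniques. By Theorem 4, an algorithm that rounds every $\mathbf y(S)$ to its floor or ceiling cannot prove Theorem 1. Our algorithm instead reads the capacities and rounds the *slacks*. Along a chain the slacks form a non-negative walk. A piece of this walk is summarized by two numbers: how far it falls to its minimum, and how far it rises afterwards. These summaries compose along any binary tree over the steps, and changing a step affects only the summaries above it. We round them from the root down.

For this to work, a discrepancy between two executions must not grow as it descends. A constant factor per level would result in polynomial stretch. We show that any rounding scheme with the floor and ceiling property can be modified to accept a prescribed total, while passing on a discrepancy in that total with coefficient exactly one.

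We conclude with related work. Correlated rounding on the simplex underlies the uniform metric labeling algorithm of Kleinberg and Tardos [11]. For uniform matroids of rank $r$, Naor et al. [14] improved the stretch of [8] to $O(\log r)$, and they also treated partition matroids. Anari, Haqi and Ma [1] obtained constant stretch assuming a spectral conjecture, which Cesari and Colomboni [6] proved. Theorem 2 shows that constant stretch does not extend to laminar matroids. We know of no earlier bound for general laminar matroids beyond the one implicit in [8].

Rounding for paging [5], for servers on trees [2], and for multistage matroid problems [10] controls only the distances between consecutive points of a sequence. Among our ingredients, systematic sampling is due to Madow [13], and exchanging an element between two samples is the basic step of swap rounding [7]. The summary of a walk is familiar from parallel parenthesis matching [3], and combining heavy paths with biased trees follows Sleator and Tarjan [15]. The proof of Theorem 2 uses the classical idea of linearizing a Lipschitz map by averaging [12].

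## 2 Preliminaries

Logarithms are in base 2, $[q]=\{1,\dots,q\}$, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. The *total* of a vector is the sum of its coordinates. An integer $N$ is a *rounding* of a real $t$ if $N\in\{\lfloor t\rfloor,\lceil t\rceil\}$. A random rounding is *unbiased* if $\mathbb E[N]=t$, and this determines its distribution. All feasibility statements hold with probability one. A random map is always applied to all inputs with the same random seed.

▶ **Definition 6.** A *splitter* with *prices* $\pi_1,\dots,\pi_q\geq 0$ is a random map $(\mathbf u,N)\mapsto\mathbf Z\in\mathbb Z^q$, where $\mathbf u$ lies in a given subset of $\mathbb R^q$ and $N$ is a rounding of its total. Whenever $N,N'$ are unbiased roundings of the totals of $\mathbf u,\mathbf u'$, and the pair $(N,N')$ is independent of the seed, the outputs $\mathbf Z,\mathbf Z'$ must satisfy:

1. $\mathbf Z$ has total $N$, and each $Z_j$ is an unbiased rounding of $u_j$.
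2. $\mathbb E\|\mathbf Z-\mathbf Z'\|_1\le\mathbb E|N-N'|+\sum_j\pi_j|u_j-u'_j|$.

▶ **Observation 7.** Suppose that each $u_j$ is a sum of finer coordinates, and that $Z_j$ is divided among them by a further, independent splitter. Then the composition is a splitter. The price of a finer coordinate is its price in the second splitter plus $\pi_j$.

To see this, add the inequalities in Property (2), and bound $|u_j-u'_j|$ by the triangle inequality. In particular, start from $N=\lfloor\mathbf y(K)+\theta\rfloor$, where $\theta\sim Unif[0,1)$, and split repeatedly down to single labels. The output lies in $\{0,1\}^K$ and has mean $\mathbf y$. Since
$$\mathbb E\big|\lfloor t+\theta\rfloor-\lfloor t'+\theta\rfloor\big|=|t-t'|, \tag{1}$$
the stretch is at most one plus the largest accumulated price of a label.

We use two known rounding schemes. The first is *systematic sampling*. For $\mathbf u\in\mathbb R^q$ with prefix sums $U_j$, it outputs $Z_j=\lfloor U_j+\theta\rfloor-\lfloor U_{j-1}+\theta\rfloor$. For every interval $I\subseteq[q]$, the sum $\mathbf Z(I)$ is an unbiased rounding of $\mathbf u(I)$. By (1),
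$$\mathbb E\|\mathbf Z-\mathbf Z'\|_1\le2\sum_j|U_j-U'_j|\le2\sum_j(q-j+1)\,|u_j-u'_j| . \tag{2}$$

The second scheme is needed only for the bounds in terms of $m$ and $d$. The $O(\log k)$ and $O(\sqrt k)$ algorithms do not use it.

▶ **Theorem 8** ([6, Corollary 1.5], building on [1])**.** *For every $q$ there is a random map $B:[0,1]^q\to\{0,1\}^q$ such that for all $\mathbf x,\mathbf x'$: $\mathbb E[B(\mathbf x)]=\mathbf x$, the total of $B(\mathbf x)$ is a rounding of the total of $\mathbf x$, and $\mathbb E\|B(\mathbf x)-B(\mathbf x')\|_1\le12\|\mathbf x-\mathbf x'\|_1$.*

## 3 Correlated Rounding of a Single Laminar Matroid

We begin with the basic building block, which turns a rounding scheme into a splitter. Let $\mathcal F$ be a laminar family on $[q]$ that contains $[q]$ and all singletons. Call $\mathbf X\in\mathbb Z^q$ *balanced* for $\mathbf u$ if $\mathbf X(S)$ is a rounding of $\mathbf u(S)$ for every $S\in\mathcal F$. Let $R$ be a random map such that $R(\mathbf u)$ is balanced for $\mathbf u$ and has mean $\mathbf u$.

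Suppose that $\mathbf X^+,\mathbf X^-$ are integer vectors and $\mathbf X^+-\mathbf X^-$ has total 1. Start at $[q]$ in the tree of $\mathcal F$, and repeatedly move to the first child $S$ with $\mathbf X^+(S)>\mathbf X^-(S)$. Such a child exists until a singleton is reached. Denote the unit vector of this singleton by $\mathbf e(\mathbf X^+,\mathbf X^-)$.

---
**Algorithm 1** Split$_R(\mathbf u,N)$

1. Let $R_0,R_1,\dots$ be independent copies of $R$, and set $\mathbf X\leftarrow R_0(\mathbf u)$.
2. If $\mathbf X$ has total $N$, return $\mathbf X$.
3. Let $\mathbf W$ be the first of $R_1(\mathbf u),R_2(\mathbf u),\dots$ whose total is $N$.
4. If $\mathbf X$ has total $N+1$, return $\mathbf X-\mathbf e(\mathbf X,\mathbf W)$. Otherwise, return $\mathbf X+\mathbf e(\mathbf W,\mathbf X)$.
---

▶ **Lemma 9.** *Let $N,N'$ be as in Definition 6. The output $\mathbf Z$ of Algorithm 1 is balanced for $\mathbf u$, has total $N$ and mean $\mathbf u$, and*
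$$\mathbb E\|\mathbf Z-\mathbf Z'\|_1\le\mathbb E|N-N'|+7\,\mathbb E\|R(\mathbf u)-R(\mathbf u')\|_1 .$$
*The expected number of calls to $R$ is at most two.*

**Proof.** Let $\mathbf X^+,\mathbf X^-$ as above be balanced for $\mathbf u$, and let $\mathbf e=\mathbf e(\mathbf X^+,\mathbf X^-)$. Every $S\in\mathcal F$ containing the selected singleton has $\mathbf X^+(S)>\mathbf X^-(S)$, so these two numbers are the ceiling and the floor of $\mathbf u(S)$. Hence $\mathbf X^+-\mathbf e$ and $\mathbf X^-+\mathbf e$ are balanced. Thus $\mathbf Z$ is balanced, and its total is $N$ by construction.

If the total of $\mathbf u$ is an integer, then $\mathbf Z=\mathbf X$. Otherwise let $p\in(0,1)$ be its fractional part. The algorithm subtracts a unit vector with probability $p(1-p)$, and adds one with the same probability. In both cases the arguments of $\mathbf e$ are independent samples of $R(\mathbf u)$, conditioned on the larger and the smaller total respectively. The corrections therefore cancel in expectation, and $\mathbb E[\mathbf Z]=\mathbf u$. The expected number of calls in Step 3 is $p(1-p)\big(\frac1p+\frac1{1-p}\big)=1$.

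Let $\gamma=\mathbb E\|R(\mathbf u)-R(\mathbf u')\|_1$, so that $\Pr[R(\mathbf u)\ne R(\mathbf u')]\le\gamma$. We bound the distance in three cases.

- *$\mathbf X\ne\mathbf X'$.* Then $\|\mathbf Z-\mathbf Z'\|_1\le\|\mathbf X-\mathbf X'\|_1+2\le3\|\mathbf X-\mathbf X'\|_1$. This contributes at most $3\gamma$.
- *$\mathbf X=\mathbf X'$ and $N\ne N'$.* Let $T$ be the total of $\mathbf X$. The numbers $N-T$ and $N'-T$ are distinct elements of $\{-1,0,1\}$. Hence $\|\mathbf Z-\mathbf Z'\|_1\le|N-T|+|N'-T|=|N-N'|$.
- *$\mathbf X=\mathbf X'$ and $N=N'=t$.* Let $\mathbf W_t,\mathbf W'_t$ be the first samples of total $t$ among $R_1,R_2,\dots$ for the two inputs. The distance is at most 2, and it is 0 if $\mathbf W_t=\mathbf W'_t$. Consider the first $j\ge1$ for which $R_j(\mathbf u)$ or $R_j(\mathbf u')$ has total $t$. If these two vectors coincide, then $\mathbf W_t=\mathbf W_t'$. Since the total of $R(\mathbf u)$ is distributed as $N$, we get $\Pr[\mathbf W_t\ne\mathbf W'_t]\le\gamma/\Pr[N=t]$. By independence, each of the at most two values of $t$ contributes at most $2\gamma$.

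Summing the three contributions completes the proof. ◀

▶ **Corollary 10.** *The following splitters exist.*

1. *A splitter on $\mathbb R^q$ with prices $\pi_j=14(q-j+1)$, in which $\mathbf Z(I)$ is a rounding of $\mathbf u(I)$ for every suffix $I$ of $[q]$.*
2. *A splitter on $[0,k]^q$ with all prices equal to $84$.*

**Proof.** For (1), apply Lemma 9 to systematic sampling, with $\mathcal F$ consisting of the suffixes and the singletons, and use Inequality (2).

For (2), replace each $u_j$ by the $k$ coordinates $\min\{1,(u_j-t)^+\}$, $t=0,\dots,k-1$. This preserves totals and $\ell_1$ distances, and at most one of these $k$ coordinates is fractional. Apply Theorem 8 and add up the $k$ outputs belonging to each $j$. The resulting map is unbiased, has stretch 12, and is balanced for the family consisting of $[q]$ and the singletons. Now apply Lemma 9. ◀

We write Split for the first splitter with $q=2$. Both its prices are at most 28.

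We turn to a chain of constraints. Fix integers $b_1,\dots,b_p$ and $b_0=0$, and consider vectors $\mathbf u\in\mathbb R^p$ whose slacks
$$h_i\triangleq b_i-(u_1+\dots+u_i),\qquad i=0,\dots,p,$$
are non-negative. For an interval $J=\{l+1,\dots,r\}$, define its *minimum*, *fall* and *gain* by
$$\mu_J=\min_{l\le i\le r}h_i,\qquad f_J=h_l-\mu_J\ge0,\qquad g_J=h_r-\mu_J\ge0 .$$
If $J$ consists of a left interval $J_1$ and a right interval $J_2$, put $\delta_J=\mu_{J_2}-\mu_{J_1}$. Since $\mu_J=\min\{\mu_{J_1},\mu_{J_2}\}$, we have
$$f_J=f_{J_1}+\delta_J^-,\qquad g_J=g_{J_2}+\delta_J^+,\qquad \delta_J^+-\delta_J^-=g_{J_1}-f_{J_2}. \tag{3}$$

Let $T$ be a full binary tree with leaves $1,\dots,p$ in this order, and identify each node with its interval of leaves. Algorithm 2 rounds all the quantities in (3) while keeping the three identities. Each occurrence of Split has its own seed.

---
**Algorithm 2** Chain$_T(\mathbf u,N)$

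1. Set $F_{[p]}\leftarrow0$ and $G_{[p]}\leftarrow b_p-N$.
2. For every non-leaf node $J$ of $T$, with children $J_1,J_2$, from the root down:
   - $(F_{J_1},D_J^-)\leftarrow\text{Split}\big((f_{J_1},\delta_J^-),\,F_J\big)$;
   - $(G_{J_2},D_J^+)\leftarrow\text{Split}\big((g_{J_2},\delta_J^+),\,G_J\big)$;
   - $(G_{J_1},-F_{J_2})\leftarrow\text{Split}\big((g_{J_1},-f_{J_2}),\,D_J^+-D_J^-\big)$.
3. Return $Z_i=b_i-b_{i-1}-\sigma_i$ for $i\in[p]$, where $\sigma_i=G_{\{i\}}-F_{\{i\}}$.
---

▶ **Lemma 11.** *Algorithm 2 is a splitter with prices $\pi_i=168\cdot\mathrm{depth}_T(i)$, and $Z_1+\dots+Z_i\le b_i$ for every $i$.*

**Proof.** First consider the marginals. As $h_0=0$ and all slacks are non-negative, $f_{[p]}=0$ and $g_{[p]}=h_p$. Thus Step 1 produces unbiased roundings of these two numbers. By induction and (3), all of $F_J,G_J,D_J^\pm$ are unbiased roundings of $f_J,g_J,\delta^\pm_J$. The third call is legal because one of $\delta_J^+,\delta_J^-$ is zero, which makes $D_J^+-D_J^-$ an unbiased rounding of $\delta_J$. In particular, $F_J,G_J,D_J^\pm\ge0$. At a leaf, one of $f_{\{i\}},g_{\{i\}}$ is zero, so $\sigma_i$ is an unbiased rounding of $h_i-h_{i-1}$. Hence $Z_i$ is an unbiased rounding of $u_i$.

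Second, consider feasibility. We claim that, for every node $J$, the sum of the $\sigma_i$ over $J$ is $G_J-F_J$, and their sum over any prefix of $J$ is at least $-F_J$. This is immediate for a leaf. For a non-leaf node, induction shows that the sum over $J$ equals
$$(G_{J_1}-F_{J_2})+G_{J_2}-F_{J_1}=(G_{J_2}+D_J^+)-(F_{J_1}+D_J^-)=G_J-F_J .$$
A prefix ending in $J_1$ has sum at least $-F_{J_1}\ge-F_J$. A prefix ending in $J_2$ has sum at least
$$G_{J_1}-F_{J_1}-F_{J_2}=D_J^+-F_J\ge-F_J .$$
This proves the claim. At the root, it says that $b_i-(Z_1+\dots+Z_i)\ge0$ for every $i$, and that $\mathbf Z$ has total $N$.

Finally, consider two inputs $\mathbf u,\mathbf u'$. Write $\Delta(X)=\mathbb E|X-X'|$ for any variable $X$ of the algorithm, and let $\varepsilon_J=\sum_{i\in J}|u_i-u_i'|$. The numbers $f_J=\max_{l\le i\le r}(h_l-h_i)$ and $g_J=\max_{l\le i\le r}(h_r-h_i)$ change by at most $\varepsilon_J$. The same holds for $\delta_J=g_{J_1}-f_{J_2}$, because $J_1$ and $J_2$ are disjoint. The three calls at $J$ therefore give
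$$\begin{aligned}
\Delta(F_{J_1})+\Delta(D_J^-)&\le\Delta(F_J)+56\varepsilon_J,\\
\Delta(G_{J_2})+\Delta(D_J^+)&\le\Delta(G_J)+56\varepsilon_J,\\
\Delta(G_{J_1})+\Delta(F_{J_2})&\le\Delta(D_J^+)+\Delta(D_J^-)+56\varepsilon_J .
\end{aligned}$$
Adding these over all non-leaf nodes cancels every term except those of the root and the leaves. We obtain
$$\mathbb E\|\mathbf Z-\mathbf Z'\|_1\le\sum_i\big(\Delta(F_{\{i\}})+\Delta(G_{\{i\}})\big)\le\Delta(N)+168\sum_{J\text{ non-leaf}}\varepsilon_J .$$
Coordinate $i$ belongs to exactly $\mathrm{depth}_T(i)$ non-leaf nodes. ◀

It remains to decompose a hierarchy into chains. Let $w(S)$ be the number of members of $\mathcal L$ contained in $S$. For each set that has children in $\mathcal L$, call one child of maximum $w$ *heavy* and the others *light*. This partitions $\mathcal L$ into *heavy paths* $S_1\subset\dots\subset S_p$, where $S_1$ has no children and $S_{i-1}$ is the heavy child of $S_i$.

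With $S_0=\emptyset$, the *rings* of such a path are the sets $R_i=S_i\setminus S_{i-1}$. Ring $R_i$ has *weight* $w(S_i)-w(S_{i-1})\ge1$. Its *parts* are the light children of $S_i$ and the single labels of $S_i$ that lie in no child. Algorithm 3 starts at the heavy path containing $K$, with $N=\lfloor\mathbf y(K)+\theta\rfloor$.

---
**Algorithm 3** Hierarchy Rounding$(S_1\subset\dots\subset S_p,\ N)$

1. Split $N$ among the rings, according to $(\mathbf y(R_1),\dots,\mathbf y(R_p))$.
2. Split the integer of each ring among its parts, according to their $\mathbf y$-values, using Corollary 10(2). Skip this step for a ring with only one part.
3. For a part that is a single label $\ell$ lying in no child, let $z_\ell$ be its integer. For a light child, recurse on its heavy path with its integer.
---

**Proof (of Theorem 1).** For positive weights $w_1,\dots,w_p$ of sum $W$, one can efficiently construct a full binary tree with leaves $1,\dots,p$ in order, in which leaf $i$ has depth at most $\log(W/w_i)+2$ [9]. Build this tree for the ring weights of each heavy path. Implement Step 1 by Algorithm 2, with $b_i=b_{S_i}$.

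The slacks are non-negative since $\mathbf y\in\mathcal P(\mathcal L,\mathbf b)$. Splitters preserve totals, and every set of $\mathcal L$ lies on a heavy path, so Lemma 11 implies that all capacities are respected. The claims on the marginals and on $\mathbf z(K)$ follow from Observation 7.

Fix a label. It descends through heavy paths with top sets $K=T_1\supset\dots\supset T_t$, and through rings of weights $\omega_1,\dots,\omega_t$. Each $T_{j+1}$ is a light child contained in the $j$-th of these rings, so $w(T_{j+1})\le\omega_j$ and $w(T_{j+1})\le w(T_j)/2$. Hence $t\le1+\log m$, and the accumulated price of the label is at most
$$\sum_{j=1}^t\Big(168\Big(\log\frac{w(T_j)}{\omega_j}+2\Big)+84\Big)\le168\log m+420\,t=O(\log 2m).$$

For the bound $O(d)$, use Corollary 10(2) directly to split the integer of each set among its children and its remaining labels. Then every $\mathbf z(S)$ is a rounding of $\mathbf y(S)$, and the stretch is at most $84d+1$.

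For the efficient version, first extend $\mathcal L$ to a full binary tree whose leaves are the singletons, giving capacity $k$ to the new sets. Now $m=2k-1$, and every ring has one part, so Step 2 is never executed. All falls and gains can be computed from the leaves up using (3). There are $O(k)$ calls to Split, each taking constant expected time by Lemma 9. ◀

## 4 A Matching Lower Bound

In our instance all constraints are nearly tight, and the slack shrinks rapidly towards the root. Changing one coordinate changes one slack on each level. We show that, on average, the rounding must pay separately for each level.

**Proof (of Theorem 2).** The labels are the $k=2^{d+1}-1$ nodes of a complete binary tree of height $d$. Let $\mathrm{ht}(v)$ be the height of $v$, with leaves at height 0, and let $S_v$ be the set of nodes in its subtree. The family $\mathcal L$ consists of the sets $S_v$ of the non-leaf nodes, with capacities $2^{\mathrm{ht}(v)}$.

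For every node define the slack $s_v(\mathbf z)=2^{\mathrm{ht}(v)}-\mathbf z(S_v)$. Writing $v',v''$ for the children of a non-leaf $v$, we have
$$s_v=1-z_v\ \text{ for a leaf},\qquad s_v=s_{v'}+s_{v''}-z_v\ \text{ otherwise}. \tag{4}$$
For an independent set, all slacks are integers between $0$ and $k$.

We first define the points. Let $Q=15k^3$, $H_j=Q^{d-j}$ and $\eta=1/(6Q^d)$. For every integer vector $\xi$ with $H_{\mathrm{ht}(v)}<\xi_v\le2H_{\mathrm{ht}(v)}+1$ for all $v$, define $\mathbf y(\xi)$ by
$$y_v=1-\eta\xi_v\ \text{ for a leaf},\qquad y_v=\eta(\xi_{v'}+\xi_{v''}-\xi_v)\ \text{ otherwise}.$$
These coordinates lie in $[0,1]$, and (4) gives $s_v(\mathbf y(\xi))=\eta\xi_v\ge0$. So the points are feasible. Let $\mathbf z(\xi)$ be a correlated rounding of them with stretch $\alpha$.

For a non-leaf $v$ of height $j$, let $E_v$ be the collection of independent sets in which $s_{v'}\ge1$ and all nodes of height at least $j$ have zero slack. If $v$ and $w$ have different heights, then $E_v$ and $E_w$ are disjoint. By (4), $s_v=0$ implies $s_{v'}\le1$. Therefore every independent set satisfies
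$$0\le s_{v'}-\mathbf 1_{E_v}\le k\sum_{w:\ \mathrm{ht}(w)\ge j}s_w .$$
Put $\Phi_v(\xi)=\Pr[\mathbf z(\xi)\in E_v]/\eta$. Taking expectations, and using $\xi_w\le3H_j$ for $\mathrm{ht}(w)\ge j$, we obtain
$$\Phi_v(\xi)=\xi_{v'}-\rho_v(\xi),\qquad\text{where}\quad0\le\rho_v(\xi)\le3k^2H_j . \tag{5}$$

Now draw the coordinates of $\xi$ independently, with $\xi_v$ uniform in $\{H_{\mathrm{ht}(v)}+1,\dots,2H_{\mathrm{ht}(v)}\}$. For a leaf $a$, obtain $\xi^a$ from $\xi$ by adding 1 at $a$ and at all its ancestors. The points $\mathbf y(\xi^a)$ and $\mathbf y(\xi)$ differ only in coordinate $a$, and by exactly $\eta$. Define
$$\Gamma_v(a)=\mathbb E_\xi\big[\Phi_v(\xi^a)-\Phi_v(\xi)\big].$$
The collections $E_v$ of the $d$ proper ancestors of $a$ are pairwise disjoint. Hence
$$\sum_{v\text{ above }a}|\Gamma_v(a)|\le\frac2\eta\,\mathbb E_\xi\Pr[\mathbf z(\xi^a)\ne\mathbf z(\xi)]\le2\alpha . \tag{6}$$

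Fix $v$ of height $j\ge1$, a leaf $a\in S_{v'}$, and a leaf $c\in S_{v''}$. The distributions of $\xi^a$ and $\xi^c$ differ by unit shifts of $2j\le k$ independent coordinates. All these coordinates have height less than $j$, so each is uniform on at least $QH_j$ consecutive integers. The total variation distance between the two distributions is thus at most $k/(QH_j)$. Since $\xi^a_{v'}-\xi^c_{v'}=1$, Equation (5) gives
$$\Gamma_v(a)-\Gamma_v(c)\ge1-3k^2H_j\cdot\frac k{QH_j}=\frac45 .$$
Consequently, the average of $|\Gamma_v(a)|$ over the leaves $a\in S_v$ is at least $2/5$. Averaging (6) over all leaves yields $2d/5\le2\alpha$. ◀

The proof uses only the probability that two outputs differ. Applying it with height $\min\{d,\lfloor\log(m+1)\rfloor\}$ shows that Theorem 1 is tight among hierarchies of depth at most $d$ with at most $m$ sets.

## 5 A Tight Bound for Multiple Laminar Matroids

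For individual capacities we replace Algorithm 2 by a splitter that ignores the capacities. It exploits the unequal prices in Corollary 10(1), where the last coordinate has constant price regardless of the dimension.

▶ **Lemma 12.** *There is a splitter on $\mathbb R^p$ with all prices $O(\sqrt p)$, in which $Z_1+\dots+Z_i$ is a rounding of $u_1+\dots+u_i$ for every $i$. It takes $O(p)$ expected arithmetic operations.*

**Proof.** Let $s=\lceil\sqrt p\rceil$, and partition $[p]$ into at most $s$ intervals of length at most $s$. Process the intervals from right to left. On reaching $\{l+1,\dots,r\}$ we hold an unbiased rounding of $u_1+\dots+u_r$. Split it by an independent copy of Corollary 10(1), applied to
$$(u_r,\ u_{r-1},\ \dots,\ u_{l+1},\ u_1+\dots+u_l),$$
and pass the last output to the next interval. The suffix sums of this vector are the sums $u_1+\dots+u_i$ for $l\le i\le r$, so all prefix sums are rounded as required.

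Each coordinate is passed on as part of the last entry at most $s$ times, at price 14 each time. It appears on its own once, at price at most $14(s+1)$. Observation 7 gives the prices, and Lemma 9 gives the running time. ◀

**Proof (of Theorem 3).** Run Algorithm 3 with Lemma 12 in Step 1. Every $\mathbf z(S)$ is then a rounding of $\mathbf y(S)$, so $\mathbf z$ satisfies all integer capacities that $\mathbf y$ satisfies. The $j$-th heavy path through which a label descends has at most $w(T_j)\le m/2^{j-1}$ rings. The accumulated price of the label is therefore $\sum_{j\le t}O\big(1+\sqrt{m/2^{j-1}}\big)=O(\sqrt m)$. The efficient version follows by extending $\mathcal L$ to a binary tree, as before. ◀

For the lower bound, we force the rounding to alternate along the support of each point, with few exceptions. Inserting one more label then reverses the alternation on a long interval.

**Proof (of Theorem 4).** Let $s=\lfloor\sqrt{m-2}/4\rfloor$, which we may assume is positive, and let $q=8s^2$. We use the labels $1,\dots,2q+2$, and give value zero to any others. For every $\tau=(\tau_0,\dots,\tau_q)\in\{0,1\}^{q+1}$ define
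$$y^\tau_{2j+1}=\frac{\tau_j}2,\qquad y^\tau_{2j+2}=\frac12\qquad(j=0,\dots,q),\qquad\qquad b^\tau_{[t]}=\big\lceil\mathbf y^\tau([t])\big\rceil .$$
Let $\mathbf z^\tau$ be a correlated rounding with stretch $\alpha$. Denote by $\tau\oplus j$ the vector $\tau$ with bit $j$ flipped. Then
$$\mathbb E\|\mathbf z^\tau-\mathbf z^{\tau\oplus j}\|_1\le\alpha/2\qquad\forall\tau,j. \tag{7}$$

Labels outside the support of $\mathbf y^\tau$ are never chosen. If $\mathbf y^\tau([t])$ is an integer, then $\mathbf z^\tau([t])$ never exceeds its own mean, and so equals it. Hence, if the support is listed in increasing order and divided into consecutive pairs, $\mathbf z^\tau$ contains exactly one label of each pair.

Call an index $j\in[q]$ *broken for $\tau$* if
$$z^\tau_{2j}+z^\tau_{2j+2}\not\equiv1+\tau_j\pmod2 .$$
Flipping $\tau_0$ shifts the pairing by one. Thus any two consecutive support labels, both larger than 1, are paired either for $\tau$ or for $\tau\oplus0$. Suppose that $\mathbf z^\tau$ and $\mathbf z^{\tau\oplus0}$ agree on $\{2j,2j+1,2j+2\}$. Then $\mathbf z^\tau$ alternates along the support within this triple, and $j$ is not broken. Each label lies in at most two triples, so (7) implies
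$$\mathbb E\big[\text{number of indices broken for }\tau\big]\le\alpha\qquad\forall\tau. \tag{8}$$

Consider the $4s$ disjoint windows $I_j=\{j-s+1,\dots,j+s-1\}\subseteq[q]$, with centers $j=s,3s,\dots,(8s-1)s$. Choose $\tau$ and a center $j$ uniformly, independently of each other and of the rounding. Each of $\tau$ and $\tau\oplus j$ is independent of $j$. By (8), the probability that $I_j$ contains an index broken for $\tau$ or for $\tau\oplus j$ is at most $2\alpha/(4s)$.

Suppose that it contains none, and let $X_t=(z^\tau_{2t}+z^{\tau\oplus j}_{2t})\bmod2$. For $t\in I_j$ we have $X_t\ne X_{t+1}$ exactly when $t=j$. So $X$ takes one value on $j-s+1,\dots,j$ and the other value on $j+1,\dots,j+s$. The two roundings therefore differ in at least $s$ labels. By (7),
$$\frac\alpha2\ge s\Big(1-\frac\alpha{2s}\Big),$$
which means that $\alpha\ge s$. ◀

## 6 Approximating Hierarchical MML

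**Proof (of Corollary 5).** Let $(V,E)$ be the graph, $s(u,v)\ge0$ its edge weights, and $c(v,\ell)\in\mathbb R$ the assignment costs. Adding the capacities to the linear relaxation of [8] gives
$$\min\ \sum_{v\in V}\sum_{\ell\in K}\Big(c(v,\ell)^+x_{v,\ell}+c(v,\ell)^-(1-x_{v,\ell})\Big)+\sum_{(u,v)\in E}s(u,v)\,\|\mathbf x_u-\mathbf x_v\|_1$$
subject to $\mathbf x_v\in\mathcal P(\mathcal L,\mathbf b)$ and $1\le\mathbf x_v(K)\le r_v$ for all $v\in V$. Its integral solutions are exactly the feasible labelings.

Round an optimal solution by the efficient algorithm of Theorem 1. Each label set is independent, and its size is a rounding of $\mathbf x_v(K)$, so it lies between $1$ and $r_v$. The assignment term is non-negative and is preserved in expectation. The expected separation term grows by a factor of $O(\log k)$.

For individual integer quotas, put those quotas in the relaxation and use Theorem 3. Rounding each $\mathbf x_v(S)$ to its floor or ceiling respects lower and upper quotas alike. ◀

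Theorems 2 and 4 concern rounding with exact marginals. They do not exclude better approximations that distort the marginals.
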